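# Multi-Frequency Near-Field Measurement of Ray-Regular Antennas From Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the cost of a broadband spherical near-field measurement grows with frequency for a fixed, dipole-fed perfect conductor of unknown shape. We call the device ray-regular if almost every ray from the feed escapes after finitely many transversal reflections at analytic boundary points, without focusing exactly on the conductor or on the measurement sphere. The sphere, the noise level, and the target mean-square accuracy are fixed, and the wavenumber ranges over $[\kappa,2\kappa]$ with $\kappa$ large. Conventional sampling then takes order $\kappa^3$ measurements. We prove that $O(\ln^3\kappa)$ random, nonadaptive, monochromatic samples at $O(\ln^2\kappa)$ probe positions recover the Wigner D-function coefficients of any ray-regular device over the band. If the conductor is also semialgebraic, $O(\ln\kappa)$ samples suffice, at a number of positions independent of $\kappa$. These orders are optimal in the worst case, even for adaptive methods, when random noise and a small systematic error must be tolerated. Under the same systematic error, single-frequency measurements can require an unbounded number of positions. We also prove that joint-sparse and low-rank models of a ray-regular device need at least order $\kappa$ terms unless all regular rays leave radially. The results are asymptotic, with large constants that depend on the device and the accuracy.**

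***Index Terms*—Antenna measurements, broadband antennas, compressed sensing, geometrical optics, list decoding, sample complexity.**

## I. Introduction

THE time needed to characterize an antenna grows rapidly with its electrical size. At wavenumber $\kappa$, a device of fixed size radiates order $\kappa^2$ spherical modes, and a spherical near-field to far-field transformation (NFT) uses a comparable number of probe positions [2]. Resolving the internal delays of the device over an octave takes order $\kappa$ frequencies. A conventional broadband scan therefore consists of order $\kappa^3$ samples.

Valdez, Rezac, Wakin, and Gordon [1] proposed lowering this cost by treating all frequencies together. They model the Wigner D-function coefficients (WDFCs) of the device under test (DUT) as a jointly sparse or low-rank matrix, and they recover a simulated horn from about a quarter of the usual samples. Their guarantee assumes that the model fits. This leaves open which structure Maxwell's equations actually impose across a band, and how many measurements that structure requires.

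In this work, we answer both questions, at fixed accuracy and high frequency, for the ray-regular devices of Definition 1. The field of such a device is close to a sum of boundedly many wavefronts, which can be learned from very few samples without knowing the shape of the DUT. The cost falls from order $\kappa^3$ to order $\ln^3\kappa$. For semialgebraic shapes it falls to order $\ln\kappa$, and the number of probe positions stays bounded.

The rest of this section states the problem and reviews the literature. Section II describes the physical model and the tools we cite. Section III gives our results, and Section IV concludes. All proofs are in the Supplementary Material, Sections V–VII.

### A. Notation

The band is $K=[\kappa,2\kappa]$. The sphere $S^2$, the square $[0,1]^2$, and $K$ carry their uniform probability measures. The corresponding $L_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a function $g(x,k)$ we write $g_x=g(x,\cdot)$. The open ball of radius $R$ about the origin is $B_R$. A polynomial in $(x_1,x_2,t)$ has *bidegree* $(d,p)$ if its degree is at most $d$ in each of $x_1,x_2$ and at most $p$ in $t$. The positive constants $C,c$ may change from line to line. In Sections III and VI, $C$ is universal.

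### B. Problem Statement

*Problem 1:* Given noisy samples of the near field of an unknown DUT, estimate its WDFCs to a prescribed mean-square accuracy over $K$. Find the smallest possible growth, as $\kappa\to\infty$, of the number $M$ of samples and the number $P$ of distinct probe positions.

We count positions separately because moving a probe is usually much slower than changing frequency.

### C. Approach and Contributions

Our solution has three parts.

1) We derive a wavefront model from Maxwell's equations (Proposition 4). Edges and multiple reflections are allowed, and no bound on the resonances of the DUT is assumed.
2) We prove a nonasymptotic sampling theorem for sums of unknown algebraic wavefronts (Theorem 5). The wavefronts may cross, touch, or cancel. Together with the first part, this gives our main result, Theorem 6.
3) We prove matching lower bounds in the presence of random and systematic errors (Theorem 8). We also bound the number of terms needed by the models of [1] from below (Theorem 9).

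The central step is to detect arrival times at a few positions and pass an *arbitrary* nonzero polynomial of suitable degree through the detections. The detections are noisy and unlabeled, and many may be spurious. Nevertheless, at most unvisited positions, the complex roots of this polynomial locate every detectable wavefront to within a bounded number of wavelengths.

### D. Prior Work

*1) Near-Field Sampling:* Nonredundant sampling [3] removes a phase factor determined by a known enclosing surface and still needs order $\kappa^2$ positions. Compressive guarantees for spherical expansions [1], [4], [5] require a number of samples at least proportional to an assumed sparsity. Practical sample numbers are studied numerically in [6]. We know of no earlier polylogarithmic sampling guarantee for the field of an unknown curved conductor.

*2) Ray Models:* Geometrical optics is classical [7], and the beam construction in Section V-B is a standard one. Hybrid numerical-asymptotic solvers use ray phases to compute the field of a *known* scatterer with very few unknowns [8]. Ray directions have also been learned from lower-frequency simulations [9]. For convex polyhedral rooms, echoes at a few microphones can determine the walls [10], using the image-source structure of flat surfaces. Theorem 9 rests on a decorrelation effect like the one used for Green's functions in [11].

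*3) Curve Fitting With Outliers:* Interpolating one polynomial through mixed data is the idea of Ar, Lipton, Rubinfeld, and Sudan [12] and of Sudan's list decoder [13]. Arora and Khot [14] studied noisy real data. Robust regression of one polynomial is treated in [15], [16]. With noise and a majority of outliers, a list of uniformly accurate polynomials can need exponentially many members [15]. We avoid this obstruction by asking only for a short list of values at most positions.

## II. Background

### A. Device and Measurement Model

A *device* consists of a compact perfect conductor $\mathcal O\subset B_R$ and a dipole feed. We assume that $\Omega=\mathbb R^3\setminus\mathcal O$ is a connected Lipschitz domain, with boundary normal $\boldsymbol n$. The feed has position $y_0\in\Omega\cap B_R$ and real unit moment $\boldsymbol m$. The electric field is the outgoing solution of

$$\mathcal LE:=\nabla\times\nabla\times E-k^2E=4\pi\boldsymbol m\,\delta_{y_0},\qquad \boldsymbol n\times E|_{\partial\Omega}=0. \tag{1}$$

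Fix a measurement radius $r\ge3R$. As in [1], the mode series is truncated, here at $n_{\max}=\lfloor2\kappa R\rfloor+10$. Let $\Pi$ project tangent fields on $S^2$ onto the vector spherical harmonics of degree at most $n_{\max}$. The field to be recovered is

$$w(x,k)=\Pi\,[\,rE_{\tan}(rx,k)\,],\qquad x\in S^2,\ k\in K. \tag{2}$$

An ideal dipole probe reads one tangential component of $w$. The expansion of this reading in Wigner D-functions has only $\mu=\pm1$ terms [2]. If $\boldsymbol a(k)$ is its vector of orthonormalized WDFCs, then $\|w\|^2$ is a constant multiple of $\kappa^{-1}\int_K\|\boldsymbol a(k)\|_2^2\,dk$. We may therefore state WDFC errors in terms of $w$.

A *sample* at $(x,k)$, with real unit tangent polarization $\boldsymbol t$, is

$$Y=\boldsymbol t\cdot(w+e)(x,k)+\sigma\eta. \tag{3}$$

The noise variables $\eta$ are independent standard complex Gaussians. The systematic error $e$ is any Borel tangent field with $\|e\|\le\nu$, fixed before the samples are drawn. It includes any contribution of the discarded modes.

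### B. Rays

Let $Z(\omega,t)$ be the unit-speed ray that leaves the feed in direction $\omega$ and reflects specularly. A point of the ray is *focal* if the differential of $(\omega,t)\mapsto Z(\omega,t)$ is singular there. At a reflection, we apply this test to the prolonged incoming leg.

*Definition 1 (Ray-Regular Device):* A direction $\omega$ is *regular* if the following hold.

1) Its ray meets $\mathcal O$ finitely many times and then goes to infinity.
2) Near each contact point, $\partial\Omega$ is a real-analytic surface transversal to the ray.
3) Neither a contact point nor the crossing of the measurement sphere is focal.

Let $\gamma$ be the measure of the set of directions that are not regular. The device is *ray-regular* if $\gamma=0$.

Regular directions form an open set, and their rays may pass through caustics between reflections. A conductor is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. Polyhedra and bodies cut out by quadrics are examples.

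*Remark 2:* A dipole outside a convex semialgebraic body is ray-regular, since each ray reflects at most once and the reflected wave diverges. For a polyhedron, every leg issues from one of countably many image sources. There are then no focal points beyond the feed, and almost no ray meets an edge or grazes a face. Thus $\gamma$ is the fraction of rays that fail to escape after finitely many reflections. It is zero for a dipole inside a pyramidal horn closed at its apex, because a ray in a convex polyhedral cone reflects finitely often [17].

### C. Cited Tools

We use stationary and nonstationary phase with parameters [18, Sec. 7.7], Fano's inequality, and the following results.

*(T1) Exterior Maxwell problem [19].* Let $k>0$, and let $J\in L_2(\Omega)$ have bounded support. Then $\mathcal LE=\mathrm ikJ$ has a unique outgoing solution with $\boldsymbol n\times E=0$. With this boundary condition, $\mathcal M(E,H)=(\nabla\times H,-\nabla\times E)$ is skew-adjoint on $L_2(\Omega)$. The pair $(E,\nabla\times E/\mathrm ik)$ is the local $L_2$ limit of $-(\delta-\mathrm ik-\mathcal M)^{-1}(J,0)$ as $\delta\downarrow0$.

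*(T2) Uniform convergence [20], [21, Th. 8.3.23].* If $F$ ranges over a real function space of dimension $V$, the sets $\{F>0\}$ have Vapnik–Chervonenkis (VC) dimension at most $V$. For a class of VC dimension at most $V$ and $P_1$ i.i.d. points, the expected largest difference between true and empirical probabilities is at most $C\sqrt{V/P_1}$.

*(T3) Semialgebraic functions [22, Ch. 2].* A function defined by a first-order formula in polynomial inequalities is semialgebraic. Every real semialgebraic function $\phi$ satisfies $\Phi(x,\phi(x))=0$ for some nonzero polynomial $\Phi$.

*(T4) Remez inequality [23].* If $f$ is a real polynomial of total degree $D$ and $A\subset[-1,1]^2$ has area $|A|>0$, then $\sup_{[-1,1]^2}|f|\le(32/|A|)^D\sup_A|f|$.

## III. Theoretical Analysis

### A. The Wavefront Model

*Definition 3 (Wavefront Model):* Let $p\ge2$ and $d\ge1$ be integers, and let $T\ge1$. The class $\mathcal W(p,d,T)$ consists of the functions

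$$v(x,k)=\sum_{j=1}^pa_j(x)e^{\mathrm ik\phi_j(x)},\qquad x\in[0,1]^2,\ k\in K, \tag{4}$$

with the following properties. Each $a_j$ is complex valued, $d$-Lipschitz, bounded in modulus by $1$, and zero outside a closed rectangle $U_j\subset[0,1]^2$ with nonempty interior. Each $\phi_j:U_j\to[-T,T]$ is continuous and satisfies $\Phi_j(x,\phi_j(x))=0$ for a nonzero real polynomial $\Phi_j$ of bidegree $(d,p)$.

The next result connects this model to (1).

*Proposition 4 (Wavefront Structure):* For every device there is a constant $C_0$ with the following property. For each $\epsilon>0$, there are finitely many smooth tangent fields $a_j$ on $S^2$ and real phases $\phi_j$, all independent of $\kappa$, such that

$$\limsup_{\kappa\to\infty}\Big\|w-\sum_ja_je^{\mathrm ik\phi_j}\Big\|\le\epsilon+C_0\sqrt\gamma. \tag{5}$$

Each $\phi_j$ is the path length along a family of regular rays and is analytic near the support of $a_j$.

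Suppose also that $\gamma=0$. Let $\omega_0\ne\pm\boldsymbol m$ be regular, and let $\phi$ be the path length of the nearby rays. Then there is a smooth field $a$, supported as close as desired to the point where this ray crosses the sphere, such that

$$\lim_{\kappa\to\infty}\langle w,ae^{\mathrm ik\phi}\rangle>0. \tag{6}$$

In particular, $\liminf_{\kappa\to\infty}\|w\|>0$.

*Proof:* See Section V.

### B. Sampling a Sum of Unknown Wavefronts

Suppose that we can observe $Y=g(x,k)+\sigma\eta$ for a scalar function $g$ on $[0,1]^2\times K$. Set

$$b=p^4,\quad\theta=p^{-4},\quad q=p^{14},\quad\ell=p^{25},\quad D=\ell d,\quad \mathcal G=\tfrac{2\pi}{\kappa}\mathbb Z\cap[-T-b,T+b],$$

$$P_1=p^{11}D^2,\quad M_1=p^{18}\lceil\ln(2|\mathcal G|)\rceil,\quad N=\ell^3p^{12}d,\quad M_2=\ell^4p^{20}. \tag{7}$$

The exponents are chosen for ease of verification. The procedure has three steps.

*1) Detect:* Draw $P_1$ independent uniform positions. At each one, take samples $Y_l$ at $M_1$ fresh independent uniform frequencies $k_l$, and compute

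$$\widehat W(t)=\frac1{M_1}\sum_lY_le^{-\mathrm ik_lt},\qquad t\in\mathcal G.$$

The *list* $S$ at this position is $\{t:|\widehat W(t)|>2\theta\}$ if that set has at most $q$ elements. Otherwise the list is empty.

*2) Interpolate:* Find a nonzero real polynomial $Q$ of bidegree $(D,\ell)$ such that $Q(x,t)=0$ for every visited $x$ and every $t$ in its list. One exists because there are at most $P_1q=\ell D^2$ homogeneous equations in $(\ell+1)(D+1)^2$ unknowns. Let $\ell'$ be the degree of $Q$ in $t$. Off the null set where its leading coefficient vanishes, let

$$\tau_1(x)\le\dots\le\tau_{\ell'}(x)$$

be the real parts of the complex roots of $Q(x,\cdot)$. These functions are continuous there.

*3) Fit:* Divide $[0,1]^2$ into $N^2$ equal square cells. For each cell $I$, take $M_2$ independent uniform samples in $I\times K$. Fit them by least squares over the functions

$$\sum_{i\le\ell'}\ \sum_{u\in p^{-2}\mathbb Z,\ |u|\le3\ell b}c_{i,u}\,e^{\mathrm ik(\tau_i(x)+u/\kappa)},\qquad\sum_{i,u}|c_{i,u}|\le p. \tag{8}$$

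The fits on all cells form the estimate $\widehat v$.

All sample locations can be drawn in advance. The computation consists of matched filtering, one linear system, univariate root finding, and convex least squares. Only the matched filter has a size that depends explicitly on $\kappa$, and it takes at most $p^Cd^2\kappa T\ln(\kappa T)$ arithmetic operations.

*Theorem 5 (Sampling of Algebraic Wavefronts):* Let $\kappa\ge2$ and $0\le\sigma\le p$. The procedure uses at most $p^Cd^2$ positions and $p^Cd^2\ln(\kappa T)$ samples. For every square-integrable Borel function $g$ and every $v\in\mathcal W(p,d,T)$,

$$\mathbb E\|\widehat v-v\|^2\le C\big(\|g-v\|^2+p^{-2}\big). \tag{9}$$

*Proof:* See Section VI.

Zero terms may be added to (4), so increasing $p$ makes the last term in (9) as small as desired. The factor multiplying the model error does not depend on the number of wavefronts.

### C. Broadband Estimation of the WDFCs

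*Theorem 6 (Main Result):* Fix a device, a radius $r\ge3R$, a noise level $\sigma\ge0$, and $\epsilon>0$. There are $C_1$ and $\kappa_0$, depending on these data, such that the following holds for $\kappa\ge\kappa_0$. The procedure above, applied in coordinate patches to the samples (3), returns an estimate with

$$\big(\mathbb E\|\widehat w-w\|^2\big)^{1/2}\le\epsilon+C\nu+CC_0\sqrt\gamma, \tag{10}$$

using

$$P\le C_1\ln^2\kappa,\qquad M\le C_1\ln^3\kappa. \tag{11}$$

If the conductor is semialgebraic, then (10) holds with

$$P\le C_1,\qquad M\le C_1\ln\kappa. \tag{12}$$

Apart from $R$, the procedure depends on the device only through sufficiently large values of $p$, $d$, and $T$.

*Proof:* See Section VII-A.

*Remark 7:* For a ray-regular device the last term in (10) vanishes, and Proposition 4 converts (10) into a relative error bound. The error is averaged over the band, so it need not be small at a narrow resonance. The expectation is over the samples, for each fixed device. Diffracted waves are absorbed into the error, which is one reason that $\kappa_0$ depends on $\epsilon$.

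### D. Optimality

Take $R=3$ and $r=9$. Place the feed at the origin with $\boldsymbol m=(1,0,0)$, and consider the reflectors

$$\mathcal O_h=\{(y,z)\in\mathbb R^2\times\mathbb R:\ |y|\le z/2,\ \ 1+h(y)\le z\le2\}. \tag{13}$$

In the *analytic family*, $h$ is real and extends holomorphically to the unit polydisc in $\mathbb C^2$ with $|h|\le c_0$, where $c_0$ is a small universal constant. The *flat family* consists of the members with constant $h$, which are semialgebraic.

*Theorem 8 (Lower Bounds):* These devices are ray-regular. Theorem 6 holds with uniform constants, in the form (11) on the analytic family and (12) on the flat family.

Conversely, there is $\epsilon_0>0$ such that, for any $\sigma,\nu>0$, the following hold for some $c>0$ and all large $\kappa$. Consider any procedure, possibly adaptive and randomized, with budgets $P$ and $M$. Say that it *succeeds* on a family if its error is at most $\epsilon_0$ with probability at least $1/2$, for each member and each admissible $e$.

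1) Success on the analytic family requires $P\ge c\ln^2\kappa$ and $M\ge c\ln^3\kappa$.
2) Success on the flat family requires $M\ge c\ln\kappa$.
3) For at least half of the frequencies $k\in K$, success on the flat family in the single-frequency problem requires $P\ge c\ln\kappa$, even without random noise. In that problem all samples are taken at $k$, and both the error and $e$ are measured in $L_2(S^2)$ at $k$.

*Proof:* See Section VII-B.

Comparing part 3 with (12) shows the benefit of joint processing. On the flat family, a bounded number of positions recovers the whole band, while a typical frequency measured alone needs unboundedly many.

### E. Sparse and Low-Rank Models

*Theorem 9 (Model Efficiency):* Suppose that a device is ray-regular and that some regular ray leaves along a line that misses the origin. There are $\epsilon_1,c>0$ such that, for all large $\kappa$, any approximation

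$$w'(x,k)=\sum_{l=1}^Lf_l(x)g_l(k),\qquad\|w-w'\|\le\epsilon_1,$$

with square-integrable tangent fields $f_l$ and scalar functions $g_l$, has $L\ge c\kappa$.

*Proof:* See Section VII-C.

A rank-$L$ WDFC matrix, extended to the band by any linear interpolation rule, has this form. So does an $L$-sparse expansion in the joint mode and Fourier basis of [1]. Both models therefore need exponentially more terms than the number of samples in (12).

## IV. Conclusion

For ray-regular, dipole-fed conductors, we found the high-frequency cost of a broadband near-field measurement at fixed accuracy and in the presence of noise and systematic error. The worst-case cost is of order $\ln^3\kappa$ samples at $\ln^2\kappa$ positions for analytic shapes. For semialgebraic shapes, it is of order $\ln\kappa$ samples at a bounded number of positions. Monochromatic samples attain these orders.

The parameters in (7) are far too large for direct use, and we claim no gain at the electrical size simulated in [1]. Future work could sharpen the dependence on $p$, or treat devices whose complexity grows with frequency, such as arrays with half-wavelength spacing.

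## Supplementary Material

## V. Proof of Proposition 4

### A. A Frequency-Averaged Bound

Let $J(y,k)$ be a current supported in $B_R$ and continuously differentiable in $k$. Denote by $\mathcal SJ$ the field (2) formed from the solution in (T1).

*Lemma 10:* For all $\kappa$ large enough in terms of $R$, and with $C$ independent of the conductor,

$$\|\mathcal SJ\|\le C\sup_{k\in K}\big(\|J(\cdot,k)\|_{L_2(\Omega)}+\|\partial_kJ(\cdot,k)\|_{L_2(\Omega)}\big). \tag{14}$$

*Proof:* First let $J$ be independent of $k$, and put $f=(J,0)$. By Poynting's identity and (T1), the outgoing flux is

$$\mathsf F(k)=-\operatorname{Re}\int_\Omega E\cdot\overline J=\lim_{\delta\downarrow0}\operatorname{Re}\big\langle(\delta-\mathrm ik-\mathcal M)^{-1}f,f\big\rangle_{L_2(\Omega)}.$$

By the spectral theorem, the expression under the limit is nonnegative and has integral $\pi\|J\|_{L_2(\Omega)}^2$ over $k\in\mathbb R$. Fatou's lemma gives $\int_K\mathsf F\,dk\le\pi\|J\|_{L_2(\Omega)}^2$.

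Outside $B_R$, expand $E$ in outgoing modes [2]. Up to a fixed normalization, $\mathsf F$ is the sum of the squared moduli of the mode coefficients. The coefficients of $rE_{\tan}$ are these coefficients multiplied by $\xi_n(kr)$ or $\xi_n'(kr)$, where $\xi_n(z)=zh_n^{(1)}(z)$. The differential equation for $\xi_n$ shows that

$$|\xi_n'(z)|^2+\big(1-n(n+1)z^{-2}\big)|\xi_n(z)|^2$$

is nondecreasing in $z$, with limit $2$. For large $\kappa$ and $n\le n_{\max}$ we have $n(n+1)\le(kr)^2/2$. Both multipliers thus have modulus at most $2$, and

$$\int_K\|\mathcal SJ(\cdot,k)\|^2\,dk\le C\|J\|_{L_2(\Omega)}^2. \tag{15}$$

For general $J$, cut $K$ into $\lceil\kappa\rceil$ intervals of length at most $1$. On an interval with left endpoint $k_0$, write $J(k)=J(k_0)+\int_{k_0}^k\partial_kJ(k')\,dk'$. Apply Minkowski's inequality, and use (15) for each of the fixed currents $J(k_0)$ and $\partial_kJ(k')$. Summing the squared bounds and dividing by $\kappa$ proves (14). ∎

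In the rest of this section, $O(k^{-m})$ bounds a function and its $k$-derivative, uniformly in space. The constants may depend on the device and on cutoffs.

Suppose that an outgoing field $\widetilde E$ satisfies the boundary condition and

$$\mathcal L\widetilde E=\mathrm ik(J-J_+)+O(1),$$

with every term on the right supported in $B_R$. Uniqueness and Lemma 10 then give

$$\|\mathcal SJ-\mathcal SJ_+-\Pi[r\widetilde E_{\tan}]\|\to0. \tag{16}$$

### B. Following One Beam

Fix a regular direction $\omega_0$. Near any nonfocal point of its ray, the path length of the nearby rays is an analytic function $\phi$, by the inverse function theorem. The ray direction is $\boldsymbol s=\nabla\phi$. All cutoffs below are chosen for the central ray. We then restrict to directions in a sufficiently small neighborhood of $\omega_0$.

A *beam current* is a current $J=fe^{\mathrm ik\phi}$, where $f$ is smooth, independent of $k$, and orthogonal to $\boldsymbol s$. We require $f$ to be compactly supported in $\Omega\cap B_R$, on these rays, near a short nonfocal segment of one leg.

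*1) Free Flight:* In free space, $J$ radiates

$$E^0(y)=\mathrm ik\,(I+k^{-2}\nabla\nabla\cdot)\int\frac{e^{\mathrm ik(|y-y'|+\phi(y'))}}{4\pi|y-y'|}f(y')\,dy'.$$

The phase is stationary in $y'$ only if $y$ lies on the forward half-line from $y'$ in direction $\boldsymbol s(y')$. On compact sets that miss these half-lines, $E^0$ and all its derivatives decay faster than any power of $k$.

Let $y$ be near a later nonfocal point of the leg. Integrate first over each level surface $\phi=t$. There is one critical point near the source segment, namely the point on the ray through $y$. At distance $L$ from $y$, its Hessian is $(I+L\nabla^2\phi)/L$ on $\boldsymbol s^\perp$. The matrix $I+L\nabla^2\phi$ is the transverse differential of $y'\mapsto y'+L\boldsymbol s(y')$, so it is invertible by the nonfocal condition. Stationary phase gives

$$E^0=e^{\mathrm ik\phi}(a+k^{-1}\widetilde a),\qquad a=\frac{\mathrm i}2\int\frac{e^{\mathrm i\pi\varsigma/4}\,f}{|\det(I+L\nabla^2\phi)|^{1/2}}\,dt. \tag{17}$$

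The integral runs along the ray, and $\varsigma$ is the constant signature of the Hessian. The remainder $\widetilde a(y,k)$ is bounded with all derivatives. The amplitude $a$ is orthogonal to $\boldsymbol s$ and is supported on the same rays as $f$.

*2) Reflection:* For any smooth $a\perp\boldsymbol s$,

$$\mathcal L\Big[e^{\mathrm ik\phi}\Big(a-\frac{\nabla\cdot a}{\mathrm ik}\boldsymbol s\Big)\Big]=-\mathrm ike^{\mathrm ik\phi}(2\boldsymbol s\cdot\nabla+\Delta\phi)a+O(1). \tag{18}$$

To see this, write $\mathcal L=\nabla\nabla\cdot{}-\Delta-k^2$ and note that the divergence of the bracket is $k^{-1}e^{\mathrm ik\phi}$ times a smooth function. In the same way, $\mathcal L[k^{-1}e^{\mathrm ik\phi}\beta]=O(1)$ if $\beta(y,k)\perp\boldsymbol s$ is bounded with all derivatives.

Suppose that the leg ends on the conductor. Let $\zeta\in C_c^\infty(B_R)$ equal $1$ near the segment from the current to the reflection point, with support in a thin neighborhood of that segment. The half-lines cross the support of $\nabla\zeta$ only inside the conductor. Hence $\mathcal L(\zeta E^0)=\mathrm ikJ+O(1)$ in $\Omega$.

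Let $\phi_+$ be the path length of the reflected rays, and put $\boldsymbol s_+=\nabla\phi_+$. On the boundary, $\phi_+=\phi$. By transversality, $a_+\mapsto\boldsymbol n\times a_+$ is an isomorphism from $\boldsymbol s_+^\perp$ onto the tangent plane. Define $a_+\perp\boldsymbol s_+$ on the boundary by $\boldsymbol n\times(a+a_+)=0$. Extend it along the reflected rays by

$$(2\boldsymbol s_+\cdot\nabla+\Delta\phi_+)a_+=0.$$

Let $\chi=\chi(\phi_+)$ decrease from $1$ to $0$ shortly after the reflection, before any focal point. Set

$$E^+=e^{\mathrm ik\phi_+}\Big(\chi a_+-\frac{\nabla\cdot(\chi a_+)}{\mathrm ik}\boldsymbol s_++k^{-1}\beta\Big).$$

Without $\beta$, the tangential trace of $\zeta E^0+E^+$ is $k^{-1}e^{\mathrm ik\phi}$ times a function bounded with all derivatives. By the same isomorphism, we can choose $\beta\perp\boldsymbol s_+$, supported near the reflection point, to cancel this trace exactly. By (18),

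$$\mathcal L(\zeta E^0+E^+)=\mathrm ik(J-J_+)+O(1),\qquad J_+=2\chi'(\phi_+)a_+e^{\mathrm ik\phi_+}.$$

Here $J_+$ is a beam current on the next leg. Since $\zeta E^0+E^+$ vanishes outside $B_R$, (16) gives $\|\mathcal SJ-\mathcal SJ_+\|\to0$.

*3) Exit:* After finitely many such replacements, the current lies on the last leg. Now take $\zeta=0$ near $\mathcal O$, and $\zeta=1$ near the half-lines and outside $B_R$. Apply (16) to $\zeta E^0$ with $J_+=0$, and use (17). This gives a smooth tangent field $a$ on $S^2$, supported where the beam crosses the sphere, with

$$\|\mathcal SJ-\Pi[ae^{\mathrm ik\phi}]\|\to0.$$

We next remove $\Pi$. The norm of the gradient of $x\mapsto\phi(rx)$ on $S^2$ equals the distance from the origin to the line of the last leg. It is therefore at most some $R'<R$ on the support of $a$. Vector harmonics of degree $n$ have eigenvalue $n(n+1)$ for the Hodge Laplacian $\Delta_H$. For every fixed integer $m\ge1$,

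$$\|(I-\Pi)ae^{\mathrm ik\phi}\|\le n_{\max}^{-2m}\|\Delta_H^m(ae^{\mathrm ik\phi})\|\le(R'/R)^{2m}\|a\|+o(1).$$

Since $m$ is arbitrary, we conclude that

$$\|\mathcal SJ-ae^{\mathrm ik\phi}\|\to0. \tag{19}$$

We also record when $a$ is nonzero. Suppose that, along the central ray, the initial $f$ is a fixed nonzero vector times a nonnegative function that is not identically zero. The integral (17) then has no cancellation. The boundary isomorphisms and the transport equation give $J_+$ the same property. The last leg is transversal to the sphere, so the final amplitude is nonzero at the crossing point.

### C. Summing the Beams

Write $y=y_0+\varrho\omega$, and let $\boldsymbol m_\perp$ be the part of $\boldsymbol m$ orthogonal to $\omega$. Away from the feed, the free dipole field is

$$E^{\rm dip}=e^{\mathrm ik\varrho}\big(\boldsymbol m_\perp/\varrho+O(k^{-1})\big).$$

Choose a nonincreasing cutoff $\chi(\varrho)$ that equals $1$ near the feed and is supported in $\Omega\cap B_R$. Applying $\mathcal L$ to $E-\chi E^{\rm dip}$ shows that

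$$w=\mathcal S\big(J_0+O(k^{-1})\big),\qquad J_0=2\chi'(\varrho)\varrho^{-1}\boldsymbol m_\perp e^{\mathrm ik\varrho}.$$

For $\delta>0$, take a compact set of regular directions of measure at least $1-\gamma-\delta$. Choose finitely many smooth $\psi_j(\omega)\ge0$, each supported in a neighborhood allowed by Section V-B, whose sum is at most $1$ and equals $1$ on this set. Put $\psi_0=1-\sum_{j\ge1}\psi_j$. Lemma 10 gives

$$\|\mathcal S(\psi_0J_0)\|\le C_0\|\psi_0\|\le C_0\sqrt{\gamma+\delta},$$

where $C_0$ depends only on $\chi$. Each $\psi_jJ_0$ with $j\ge1$ is a beam current. Applying (19) and taking $\delta$ small proves (5).

Now let $\gamma=0$. Fix $\psi_1$, independently of $\delta$, equal to $1$ on a neighborhood $V_1$ of $\omega_0$. The other $\psi_j$ then vanish on $V_1$. Since $\boldsymbol m_\perp(\omega_0)\ne0$, the amplitude $a_1$ is nonzero at the crossing point. Let $a=\zeta a_1$, where $\zeta\ge0$ is a small bump at that point, supported among the crossings of rays from $V_1$.

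For $j\ne1$, the set where $a\ne0$, $a_j\ne0$, and $\phi_j=\phi_1$ is null. Indeed, the two phases have equal gradients almost everywhere on it. At such a point, two rays leave the sphere with the same position, direction, and path length. By reversibility they have the same initial direction, which is impossible.

The elementary bound

$$\Big|\frac1\kappa\int_Ke^{\mathrm ikt}\,dk\Big|\le\min\Big(1,\frac2{\kappa|t|}\Big) \tag{20}$$

and dominated convergence now give $\langle a_je^{\mathrm ik\phi_j},ae^{\mathrm ik\phi_1}\rangle\to0$. Letting $\delta\to0$ shows that the limit in (6) equals $\int\zeta|a_1|^2>0$. ∎

## VI. Proof of Theorem 5

The procedure uses at most $P_1+N^2M_2$ positions and $P_1M_1+N^2M_2$ samples, which gives the stated counts. Since $|\widehat v|,|v|\le p$, (9) is immediate if $\|g-v\|>p$. We may therefore assume $\|g\|\le2p$.

The functions $e^{\mathrm ikt}$ with $t\in(2\pi/\kappa)\mathbb Z$ form an orthonormal basis of $L_2(K)$. Put $W_x(t)=\langle g_x,e^{\mathrm ikt}\rangle$. For the analysis, draw one more position and list $(x,S)$ as in Step 1, independently of all the data. We call it the *test pair*.

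### A. Detection

*Lemma 11:* With probability at least $1-Cp^{-4}$, the test pair satisfies $|W_x(t)|\le3\theta$ for all $t\in\mathcal G\setminus S$.

*Proof:* Given $x$, the average $\widehat W(t)$ has mean $W_x(t)$, and its terms have moduli $|Y_l|$ for every $t$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_{t\in\mathcal G}|\widehat W(t)-W_x(t)|\le C\sqrt{\frac{(\|g\|^2+\sigma^2)\ln(2|\mathcal G|)}{M_1}}\le Cp^{-8}.$$

By Markov's inequality, outside an event of probability $Cp^{-4}$, this maximum is at most $\theta$ and $\|g_x\|^2\le p^6=q\theta^2$. Every $t$ that passes the threshold then has $|W_x(t)|>\theta$. Bessel's inequality allows at most $q$ such values, so the list is not discarded. Every other $t$ has $|W_x(t)|\le3\theta$. ∎

### B. Interpolation

For $x\in U_j$, put

$$\delta_j(x)=\kappa\min_i|\phi_j(x)-\tau_i(x)|,$$

with value $\infty$ if $\ell'=0$.

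*Lemma 12:* With probability at least $1-Cp^{-4}$ over $Q$ and the test pair, the following holds for all $j$. If $x\in U_j$ and $S$ contains a point within $b/\kappa$ of $\phi_j(x)$, then $\delta_j(x)\le2\ell b$.

*Proof:* Put $\lambda=b/\kappa$. For a real polynomial $f(z)=\sum_{l=0}^\ell f_lz^l$, consider the inequality

$$f_0^2\le\sum_{l=1}^\ell2^l\lambda^{2l}f_l^2. \tag{21}$$

If $f$ vanishes somewhere in $|z|\le\lambda$, then $|f_0|\le\sum_{l\ge1}|f_l|\lambda^l$, and (21) follows from the Cauchy–Schwarz inequality.

Conversely, (21) forces $f$ to vanish somewhere in the complex disc $|z|\le2\ell\lambda$. Otherwise $f_0\ne0$, and factoring $f$ gives

$$|f_l/f_0|\le\binom\ell l(2\ell\lambda)^{-l}\le(2\lambda)^{-l}.$$

The right side of (21) would then be at most $f_0^2\sum_{l=1}^\ell2^{-l}<f_0^2$.

Apply this test to $f(z)=Q(x,\phi_j(x)+z)$. It becomes $G(x,\phi_j(x))\le0$, where

$$G=Q^2-\sum_{l=1}^\ell2^l\lambda^{2l}\big(\partial_t^lQ/l!\big)^2$$

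has bidegree $(2D,2\ell)$. Let $\mathcal F_j$ be the space of restrictions of all polynomials of this bidegree to the graph of $\phi_j$. Multiples of $\Phi_j$ restrict to zero. Using $D=\ell d$, we obtain

$$\begin{aligned}\dim\mathcal F_j&\le(2D+1)^2(2\ell+1)-(2D+1-d)^2(2\ell+1-p)\\&\le p(2D+1)^2+2d(2D+1)(2\ell+1)\le18pD^2.\end{aligned}$$

Let $A_j$ be the set of pairs $(x,S)$ that satisfy the hypothesis of the lemma for $j$. The sets $A_j\cap\{F(x)>0\}$, with $F\in\mathcal F_j$, form a class that does not depend on the data. Its VC dimension is at most $18pD^2$.

The member given by $F(x)=G(x,\phi_j(x))$ contains none of the $P_1$ observed pairs. Indeed, at an observed pair in $A_j$, the polynomial $Q(x,\cdot)$ vanishes within $\lambda$ of $\phi_j(x)$. By (T2), the test pair lies in this member with probability at most

$$C\sqrt{18pD^2/P_1}\le Cp^{-5}.$$

At almost every other pair in $A_j$, the nonzero polynomial $Q(x,\cdot)$ has a root within $2\ell\lambda$ of $\phi_j(x)$. The real part of that root is at least as close. A union bound over $j$ finishes the proof. ∎

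### C. Recovering Phase Coherence

Lemma 12 allows an offset of many wavelengths. We now show that this offset is nearly constant on most cells, so that Step 3 can estimate it.

*Lemma 13:* There is a function $v^\star$, depending on $Q$ and of the form (8) on each cell, such that

$$\mathbb E\|v^\star-v\|^2\le C\big(\|g-v\|^2+p^{-2}\big).$$

*Proof:* Fix $Q$. If $\ell'=0$, take $v^\star=0$ and use only part 4 below, with $\mathcal C(x)$ empty.

*1) The offsets are algebraic.* Let $z_1,\dots,z_{\ell'}$ be the roots of $Q(x,\cdot)$. Let $\zeta_1,\dots,\zeta_{p'}$ be those of $\Phi_j(x,\cdot)$, where $1\le p'\le p$ is its degree in $t$. Denote the leading coefficients by $Q_*(x)$ and $\Phi_*(x)$, and define

$$H_j(x,u)=\Phi_*^{(\ell')^2}\,Q_*^{2\ell'p'}\prod_{l=1}^{p'}\prod_{i,i'=1}^{\ell'}\Big(\frac u\kappa-\zeta_l+\frac{z_i+z_{i'}}2\Big).$$

The product is symmetric in each set of roots. It has degree at most $(\ell')^2$ in each $\zeta_l$ and at most $2\ell'p'$ in each $z_i$. By the fundamental theorem on symmetric polynomials, $H_j$ is a nonzero polynomial in $(x,u)$. Its degree in each of $x_1,x_2$ is at most

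$$\ell^2d+2\ell pD\le3p\ell^2d.$$

Since $Q$ is real, every $\tau_i$ is the mean of a root and its conjugate root. Hence

$$H_j\big(x,\kappa(\phi_j(x)-\tau_i(x))\big)=0 \tag{22}$$

on $U_j\cap\{Q_*\ne0\}$. At zeros of $\Phi_*$ this follows by continuity. Call $u$ *generic* if no $H_j(\cdot,u)$ is identically zero. All but finitely many $u$ are generic.

*2) The offsets are nearly constant on most cells.* For $\rho$ uniform in $(2\ell b,3\ell b)$, the set

$$\mathcal B=\{x:\ x\in U_j\text{ and }\delta_j(x)\in[\rho,\rho+2b]\text{ for some }j\}$$

has expected measure at most $2p/\ell$. We can thus fix $\rho$ so that $\mathcal B$ has measure at most $4p/\ell$ and every element of

$$\mathcal Z=\{-\rho\}\cup\big((\rho+p^{-2}\mathbb Z)\cap[-\rho,\rho]\big)$$

is generic. Note that $|\mathcal Z|\le7\ell p^6$.

Give each $x$ with $Q_*(x)\ne0$ a *label*. The label records which $U_j$ contain $x$ and, for those $j$, the signs of $\kappa(\phi_j(x)-\tau_i(x))-u$ for all $i$ and all $u\in\mathcal Z$. By (22) and continuity, the label can change only on the boundaries of the $U_j$, at zeros of $Q_*$, and at zeros of $H_j(\cdot,u)$ with $u\in\mathcal Z$. On almost every horizontal or vertical line, the number of these points is at most

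$$B=2p+D+p\cdot7\ell p^6\cdot3p\ell^2d\le C\ell^3p^8d.$$

Choose a uniform cell and two independent uniform points in it. Join them by a horizontal and a vertical segment. Each segment contains such a point with probability at most $B/N$. The two labels therefore differ with probability at most $2B/N\le Cp^{-4}$.

By averaging, we can fix a reference point $x_I$ in each cell $I$ with the following property. Outside a set $\mathcal B'$ of measure $Cp^{-4}$, every point has the label of its reference point.

*3) Construction of $v^\star$.* Let $\mathcal C(x)=\{j:x\in U_j,\ \delta_j(x)<\rho\}$. This set is determined by the label. For $j\in\mathcal C(x_I)$, let $i_j$ attain the minimum that defines $\delta_j(x_I)$. Let $u_j$ be a point of $p^{-2}\mathbb Z$ nearest to $\kappa(\phi_j-\tau_{i_j})(x_I)$. On $I$, set

$$v^\star(x,k)=\sum_{j\in\mathcal C(x_I)}a_j(x_I)\,e^{\mathrm ik(\tau_{i_j}(x)+u_j/\kappa)}.$$

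This function has the form (8).

Write $v=v^{\rm in}+v^{\rm out}$, where $v^{\rm in}$ contains the terms with $j\in\mathcal C(x)$. For $x\in I\setminus\mathcal B'$ and these $j$, equality of labels and the Lipschitz bound give

$$|\kappa(\phi_j-\tau_{i_j})(x)-u_j|\le2p^{-2},\qquad|a_j(x)-a_j(x_I)|\le2d/N\le p^{-2}.$$

Since $k\le2\kappa$, it follows that

$$|v^\star-v^{\rm in}|\le5/p\qquad\text{off }\mathcal B'. \tag{23}$$

*4) The omitted wavefronts have a small sum.* Suppose that the test pair satisfies the conclusions of Lemmas 11 and 12, and that $x\notin\mathcal B\cup\mathcal B'$. This has probability at least $1-Cp^{-4}$.

Call $j$ *omitted* if $x\in U_j$ and $j\notin\mathcal C(x)$. Then $\delta_j(x)>\rho+2b$. Let $\mathcal N$ consist of the points of $(2\pi/\kappa)\mathbb Z$ within $b/\kappa$ of an omitted $\phi_j(x)$. We have $\mathcal N\subset\mathcal G$ and $|\mathcal N|\le pb$. Let $\Pi_{\mathcal N}$ project onto the corresponding basis functions.

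Lemma 12 shows that $\mathcal N$ is disjoint from $S$. Lemma 11 then gives

$$\|\Pi_{\mathcal N}g_x\|\le3\theta\sqrt{pb}\le3/p.$$

The distance to the set $\{\tau_i(x)\}$ is a $1$-Lipschitz function of time. Thus each $\phi_j(x)$ with $j\in\mathcal C(x)$ is more than $2b/\kappa$ from every omitted phase, and more than $b/\kappa$ from $\mathcal N$.

By (20), the basis coefficients of $e^{\mathrm ik\phi}$ at distance more than $b/\kappa$ from $\phi$ have squared sum at most $C/b$. Consequently,

$$\|\Pi_{\mathcal N}v_x^{\rm in}\|+\|(I-\Pi_{\mathcal N})v_x^{\rm out}\|\le Cp/\sqrt b=C/p.$$

It follows that

$$\|v_x^{\rm out}\|\le\|\Pi_{\mathcal N}v_x\|+C/p\le\|g_x-v_x\|+C/p.$$

Combine this with (23), square, and take expectations. On the exceptional event we have $|v^\star-v|\le2p$, so that event contributes at most $Cp^{-2}$. ∎

### D. The Least-Squares Fit

Condition on $Q$, which is independent of the samples in Step 3. On a cell $I$, the sum (8) uses $A\le7\ell^2p^6$ functions of modulus one. Up to terms independent of the coefficients, the empirical and true squared errors are determined by the Gram matrix of these functions and by their correlations with the data.

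Bound the expected largest deviation of these quantities by the square root of the sum of their variances. For the Gram entries, this gives $A/\sqrt{M_2}\le7p^{-4}$. For the correlations, it gives at most $7p^{-4}(\|g\|_I+\sigma)$, where $\|g\|_I$ is the root mean square on $I\times K$.

The coefficients have $\ell_1$ norm at most $p$. The expected largest difference between the two objectives is therefore at most

$$7p^{-2}+14p^{-3}(\|g\|_I+\sigma).$$

Its average over the cells is at most $Cp^{-2}$. Since $\widehat v$ minimizes the empirical objective,

$$\mathbb E\|\widehat v-g\|^2\le\mathbb E\|v^\star-g\|^2+Cp^{-2}.$$

Lemma 13 and the triangle inequality prove (9). ∎

## VII. Proofs of Theorems 6, 8, and 9

### A. Proof of Theorem 6

Project the six faces of a cube radially onto $S^2$. This gives six analytic, semialgebraic parameterizations by $[0,1]^2$, with Jacobians bounded above and below. Choose a smooth orthonormal tangent frame on each patch. We obtain twelve scalar problems, whose combined norm is equivalent to $\|\cdot\|$ up to universal constants.

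Apply Proposition 4 with a small universal multiple of $\epsilon$. By a partition of unity, each scalar amplitude may be assumed to be supported in a rectangle on which the Taylor series of its phase converges geometrically. Splitting terms into equal copies makes all amplitudes at most $1$ in modulus. The number of terms, their Lipschitz constants, and the bounds on the phases are independent of $\kappa$.

In general, replace each phase by its Taylor polynomial of degree $O(\ln\kappa)$, with uniform error at most $\kappa^{-2}$. This changes the field by $O(\kappa^{-1})$. A polynomial phase satisfies the equation $t-\phi_j(x)=0$. Each scalar sum therefore belongs to $\mathcal W(p,d,T)$ with $p,T$ fixed and $d=O(\ln\kappa)$.

Now suppose that $\mathcal O$ is semialgebraic. Consider rays that start in a given small cap of directions and make a fixed number of reflections. The statement that such a ray reaches $rx$ after length $t$ is a first-order formula in polynomial inequalities. By (T3), each $\phi_j$ satisfies a fixed nonzero polynomial equation. In this case $d$ is also independent of $\kappa$.

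Increase $p$ until $p\ge\sigma$ and $1/p$ is a small multiple of $\epsilon$. Apply Theorem 5 to the twelve components of $w+e$. Assemble the estimates and apply $\Pi$, which cannot increase the distance to $w$. Then (5) and (9) give (10), and the counts in Theorem 5 give (11) and (12). ∎

### B. Proof of Theorem 8

*1) Geometry and Uniformity:* Rays outside the cone $|y|\le z/2$ escape directly. Rays strictly inside it hit the face $z=1+h(y)$. For $h=0$, they then travel downward as if from the image point $(0,0,2)$. For small $c_0$, they still reflect once, transversally, and reach the sphere without a focal point. Thus $\gamma=0$.

On a fixed neighborhood of the region reached by the reflected rays, their path length is

$$\phi_h(x)=\min_{|y|\le3/4}\Lambda(y,1+h(y),x),\qquad\Lambda(y,z,x)=|(y,z)|+|rx-(y,z)|. \tag{24}$$

Indeed, for $h=0$ the function being minimized is strongly convex and has an interior minimum. Both properties persist for small $c_0$. We also have $\partial_z\Lambda\ge c>0$ in the relevant region.

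By Montel's theorem, the analytic family is compact under locally uniform convergence. The cutoffs and estimates of Section V-B are stable under small $C^\infty$ changes of $h$, and the amplitudes vary continuously. The constant in Lemma 10 does not depend on $h$. Compactness therefore makes (5) uniform over the family.

The implicit function theorem extends the phases (24) to a common complex neighborhood, with a common bound. This makes (11) uniform. For constant $h$, we have $\phi_h(x)=|rx-(0,0,2+2h)|$. These phases are algebraic of bounded degree in the cube coordinates, so (12) is uniform too.

*2) A Large Separated Set:* We use the usual packing of analytic functions by polynomials [24]. Let $\mathcal P$ consist of

$$h(y)=\kappa^{-3/4}\sum_{0\le i,j\le d}c_{ij}y_1^iy_2^j,\qquad c_{ij}\in\{0,1,\dots,\lfloor\kappa^{1/4}\rfloor\}.$$

Take $d=0$ for the flat family. For the analytic family, take $d=\lfloor c_1\ln\kappa\rfloor$ with $c_1$ small. Then

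$$\ln|\mathcal P|\ge\tfrac14(d+1)^2\ln\kappa. \tag{25}$$

On the polydisc, $|h|\le(d+1)^2\kappa^{-1/2}\to0$. Hence $\mathcal P$ lies in the required family for large $\kappa$.

Let $w_h$ be the field of $\mathcal O_h$. By Section V-C and continuity at $h=0$, there are a direct field $v_0$ and a bounded amplitude $a$, both independent of $h$, such that for large $\kappa$

$$\|w_h-v_0-ae^{\mathrm ik\phi_h}\|\le\nu/4\qquad\text{for all }h\in\mathcal P. \tag{26}$$

The amplitude $a$ does not depend on $\kappa$. Fix $\psi_1=1$ near the axial direction, as in Section V-C. The reflected rays cross the sphere at distinct points, so $|a|\ge c$ on a patch $U$ around the axial crossing. Neither $U$ nor this constant depends on $\nu$.

Fix a small disc about $y=0$ whose reflected rays cross the sphere in $U$. For distinct $h,h'\in\mathcal P$, some coefficient of $h-h'$ has modulus at least $\kappa^{-3/4}$. Expansion in Chebyshev polynomials shows that every coefficient is at most $C^{d+1}\sup_{[-1,1]^2}|h-h'|$. By (T4), if $c_1$ is small enough, then $|h-h'|\ge\kappa^{-7/8}$ on at least half of the disc.

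After exchanging $h$ and $h'$ if necessary, we have $h'-h\ge\kappa^{-7/8}$ on a quarter of the disc. The rays that $\mathcal O_{h'}$ reflects there cross the sphere in a subset of $U$ of measure at least $c$. If such a ray reflects above $y$ and crosses at $x$, then (24) gives

$$\phi_h(x)\le\Lambda(y,1+h(y),x)\le\phi_{h'}(x)-c\kappa^{-7/8}.$$

By (20), there is a universal $\epsilon_0>0$ such that, for large $\kappa$,

$$\|a(e^{\mathrm ik\phi_h}-e^{\mathrm ik\phi_{h'}})\|\ge4\epsilon_0. \tag{27}$$

We may assume $\nu\le\epsilon_0$. By (26) and (27), an estimate within $\epsilon_0$ of $w_h$ identifies $h$.

*3) Counting Information:* Let $[\phi_h]$ be $\phi_h$ rounded to a multiple of $\kappa^{-2}$. By (26), an admissible systematic error makes the observed field equal to

$$v_0+ae^{\mathrm ik[\phi_h]}.$$

Draw $h$ uniformly from $\mathcal P$. Given the past, each sample is a known quantity plus a signal of modulus at most $\|a\|_\infty$, in Gaussian noise. It therefore carries at most $\|a\|_\infty^2/\sigma^2$ nats about $h$. The chain rule and Fano's inequality give

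$$M\|a\|_\infty^2/\sigma^2\ge\tfrac12\ln|\mathcal P|-\ln2.$$

Next, condition on the noise sequence and on the randomness of the procedure. The output is then determined by the values of $[\phi_h]$ at the visited positions, listed in order of first visit. Each value has at most $C\kappa^2$ possibilities. The procedure thus succeeds for at most $(C\kappa^2)^P$ members of $\mathcal P$, which forces

$$(C\kappa^2)^P\ge|\mathcal P|/2.$$

With (25), these two inequalities prove parts 1 and 2.

*4) One Frequency:* Take $d=0$, and apply Markov's inequality twice to (26). For at least half of the $k\in K$, at least half of the $h\in\mathcal P$ have residual at most $\nu/2$ in $L_2(S^2)$ at $k$. Fix such a $k$, and keep these $h$.

The quotient $(\phi_h-\phi_{h'})/(h-h')$ converges in $C^2(U)$, uniformly over pairs, to

$$\frac{2(2-rx_3)}{|rx-(0,0,2)|}.$$

This function is analytic and nonconstant, so its gradient is nonzero on a fixed subpatch of $U$. Also, $k|h-h'|\ge\kappa^{1/4}$. Integration by parts against a bump on this subpatch shows that the cross term in the squared distance over that bump tends to zero. Hence (27) also holds at the single frequency $k$, after decreasing the universal $\epsilon_0$. A successful estimate again identifies $h$.

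Now round $k\phi_h$ modulo $2\pi$ to one of $L=\lceil2\pi\|a\|_\infty/\nu\rceil+1$ equally spaced values. The total systematic error is at most $\nu$. The counting argument above gives $L^P\ge|\mathcal P|/4$, with or without random noise. Since $L$ is independent of $\kappa$, (25) proves part 3. ∎

### C. Proof of Theorem 9

The hypothesis on the ray is an open condition, so we may assume that its initial direction is not $\pm\boldsymbol m$. Its path length $\phi$ has nonzero gradient on $S^2$ at the crossing point. Choose $a$ in (6) so that this gradient does not vanish on the support of $a$.

Let $\mathcal T$ be the integral operator from $L_2(K)$ to tangent fields with kernel $a(x)e^{\mathrm ik\phi(x)}$. The coarea formula and Plancherel's theorem give

$$\|\mathcal Tf\|^2\le C\int_{\mathbb R}\Big|\frac1\kappa\int_Ke^{\mathrm ikt}f(k)\,dk\Big|^2dt=\frac{2\pi C}\kappa\|f\|^2.$$

The operator with kernel $w'$ has rank at most $L$, so its nuclear norm is at most $\sqrt L\,\|w'\|$. By duality of the nuclear and operator norms,

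$$|\langle w',ae^{\mathrm ik\phi}\rangle|\le C\sqrt{L/\kappa}\,\|w'\|.$$

By (5), $\|w'\|\le\|w\|+\epsilon_1$ stays bounded. By (6), the left side stays bounded away from zero if $\epsilon_1$ is small enough. Hence $L\ge c\kappa$. ∎
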